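\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\e}{\varepsilon}
\newcommand{\vv}{\varphi}
\newcommand{\A}{\mathcal A_{\alpha,r}(L)}
\newcommand{\HH}{\mathcal H}
\newcommand{\fa}{f_n^{\mathbf a}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Sharp optimality in $\LL_p$ for density deconvolution\\ with dominating bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability density is to be recovered from $n$ observations with additive noise of known law. The characteristic functions of the density and of the noise are governed by $\exp(-\alpha|u|^r)$ and $\exp(-\beta|u|^s)$ respectively. For $r<s\le2$, Butucea and Tsybakov found the exact asymptotics of the minimax risk at a point and in $\LL_2(\R)$. We find them in $\LL_p(\R)$ for every $1<p\le\infty$, for all $r<s$ and under a weaker condition on the noise. For $p\ge2$ one estimator, which uses neither $p$ nor the parameters of the class, is sharp minimax. For $1<p<2$ the rate is different and the risk of the kernel estimator tends to infinity. The exact constant is then attained by a nonlinear estimator that exploits the positivity of the density. In dimension $d\ge2$ we prove sharp optimality for $p\ge2$ and find the rates for all $p>1$. They change a second time at the Stein--Tomas exponent $2(d+1)/(d-1)$.
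\end{abstract}

\noindent{\bf Short title:} Sharp $\LL_p$ deconvolution

\section{Introduction}

Let the data be
$$Y_i=X_i+\e_i,\qquad i=1,\dots,n,$$
where $X_1,\dots,X_n,\e_1,\dots,\e_n$ are independent random vectors in $\R^d$. The $X_i$ have an unknown density $f$, which is to be estimated, and the $\e_i$ have a known density $f^\e$. Our main concern is $d=1$, but most of the arguments work in any dimension.

We write $\Phi^g(u)=\int g(x)e^{iu\cdot x}dx$ and call the support of $\Phi^g$ the spectrum of $g$. The characteristic functions of $Y_i$ and $\e_i$ are $\Phi^Y$ and $\Phi^\e$, and $|\cdot|$ is the Euclidean norm. For $\alpha,r,L>0$ put
$$\|g\|_*^2=(2\pi)^{-d}\int|\Phi^g(u)|^2e^{2\alpha|u|^r}du,$$
and let $\A$ be the class of probability densities $f$ on $\R^d$ with $\|f\|_*^2\le L$. Its members are identified with their continuous versions. The upper bounds use the following condition.

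\medskip
\noindent{\bf Assumption (N1).} {\it For some $b_0,\beta,s>0$ and $\gamma\in\R$,
$$|\Phi^\e(u)|\ge b_0(1+|u|)^{-\gamma}\exp(-\beta|u|^s),\qquad u\in\R^d.$$}

The quality of an estimator $g_n$ is measured by
$$R_n(\LL_p,g_n)=\sup_{f\in\A}E_f\|g_n-f\|_p^2,\qquad
R_n(x,g_n)=\sup_{f\in\A}E_f|g_n(x)-f(x)|^2,$$
where $E_f$ refers to the law $P_f$ of the sample. We work in the bias dominated case $r<s$. Define $T=T(n)>0$ and $\rho=\rho(n)>0$ by
\begin{equation}\label{T}
2\alpha T^r+2\beta T^s=\log n,\qquad \rho^2=L\exp(-2\alpha T^r).
\end{equation}

With noise of this kind, densities of finite smoothness can be estimated only at logarithmic rates (Carroll and Hall (1988), Fan (1991)). Pensky and Vidakovic (1999) obtained faster rates on classes similar to $\A$. The starting point of the present paper is the main theorem of Butucea and Tsybakov (2004, Theorem 5). It assumes $d=1$, $r<s\le2$, two-sided bounds on $|\Phi^\e|$ and upper bounds on two derivatives of $\Phi^\e$. It states that the minimax risks in $\LL_2$ and at a point are equivalent to $\rho^2$ and $T^{1-r}\rho^2/(2\pi\alpha r)$ respectively. A kernel estimator attains both, and it does so adaptively if $r<s/2$.

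Lacour (2006) expanded these rates explicitly in terms of $\log n$, and Comte and Lacour (2013) studied the same two losses in several dimensions. Less is known for other losses. Lounici and Nickl (2011, Section 2.4.1) note that their sup-norm bounds give the rates of Butucea and Tsybakov up to additional logarithmic terms. The $\LL_p$ theory of Rebelles (2016) and Lepski and Willer (2017) concerns rates for finite smoothness and polynomially decaying $\Phi^\e$. We are not aware of a published exact $\LL_p$ rate or constant for $\A$ under (N1) with $p\ne2$.

We extend the theorem of Butucea and Tsybakov to the whole $\LL_p$ scale. For $d=1$ and all $0<r<s<\infty$ we show that
\begin{equation}\label{main}
\inf_{g_n}R_n(\LL_p,g_n)\sim
\begin{cases}
m_p^2\,(2\rho^2)^{2-2/p},&1<p\le2,\\[2pt]
2m_p^2\kappa_p^2\,(\alpha rT^{r-1})^{2/p-1}\rho^2,&2\le p\le\infty.
\end{cases}
\end{equation}
Here
$$m_p=\Big(\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^pd\theta\Big)^{1/p},\qquad m_\infty=1,$$
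and $\kappa_p$ is the operator norm (\ref{kappa}) below, which depends only on $p$. In particular, the sup-norm risk is equivalent to the risk at a single point. For $p=1$ the minimax risk does not tend to zero. The lower bounds require no differentiability of $\Phi^\e$. For $d\ge2$ a third zone of $p$ appears, in which the exact constant is given by the best constant of the Fourier extension inequality on the sphere.

The hardest case is $1<p<2$. It is known from estimation without noise that widely spread densities slow down the $\LL_p$ rates for small $p$ (Juditsky and Lambert-Lacroix (2004), Goldenshluger and Lepski (2014)), and the same happens here. To reach the exact constant we use the fact that a nonnegative function cannot oscillate, at a single frequency, with an amplitude larger than its local mean. The estimator shrinks the frequencies near the cut-off by a factor that depends on the estimated local mean. For $p\ge2$ the problem reduces to one of optimal recovery, a connection familiar from Donoho (1994).

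As for adaptation, Comte, Rozenholc and Taupin (2006) and Butucea and Comte (2009) gave adaptive procedures for the $\LL_2$ and pointwise risks, without exact constants. Our adaptive estimator thresholds the empirical characteristic function. This device is not new: Duval and Kappus (2018), for example, use it to obtain an $\LL_2$ oracle inequality with a logarithmic loss. We show that it yields the exact constants for all $r<s$ and all $p\ge2$ at once.

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$ or $f$. Inequalities involving $n$ are meant for $n$ large enough. We write $p'=p/(p-1)$, and $I(\cdot)$ for an indicator.

\section{The estimators, their bias and stochastic terms}

Let $\hat\Phi^Y(u)=n^{-1}\sum_{j}e^{iu\cdot Y_j}$. The kernel estimator $\hat f_n$ with cut-off $t$, that is, with bandwidth $1/t$, is given by
\begin{equation}\label{ker}
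\Phi^{\hat f_n}(u)=\frac{\hat\Phi^Y(u)}{\Phi^\e(u)}\,I(|u|\le t).
\end{equation}
With $\lambda_n=n^{-1/2}\log n$ and $\bar T=(\log n/(2\beta))^{1/s}$, the thresholded estimator $\tilde f_n$ is given by
\begin{equation}\label{thr}
\Phi^{\tilde f_n}(u)=\frac{\hat\Phi^Y(u)}{\Phi^\e(u)}\,I\big(|\hat\Phi^Y(u)|>\lambda_n,\ |u|\le\bar T\big).
\end{equation}
Both are real, continuous and square integrable.

Let $\HH(t)$ be the set of real functions $h$ such that $\|h\|_*\le1$ and $\Phi^h=0$ on $\{|u|<t\}$. For $2\le p\le\infty$ the bias is described by the nonincreasing function
$$\omega_p(t)=\sup_{h\in\HH(t)}\|h\|_p .$$
By Plancherel's formula, $\omega_2(t)=e^{-\alpha t^r}$. To evaluate $\omega_p$ in general we need two constants. The first is
\begin{equation}\label{kappa}
\kappa_p=\sup_{\|g\|_{\LL_2(0,\infty)}\le1}\big\|\mathcal F[e^{-y}g]\big\|_{\LL_p(\R)},\qquad
\mathcal F[g](x)=\frac1{\sqrt{2\pi}}\int_0^\infty g(y)e^{-ixy}dy,
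\end{equation}
where $g$ is complex valued. One has $\kappa_2=1$ and $\kappa_\infty=(4\pi)^{-1/2}$. For $d\ge2$ let $\mathcal Eg(x)=\int_{S^{d-1}}g(\theta)e^{-ix\cdot\theta}d\theta$, where $d\theta$ is the surface measure. The Stein--Tomas theorem (Tomas (1975), Stein (1993, Chapter IX)) states that
$$S_{d,p}=\sup_{\|g\|_{\LL_2(S^{d-1})}\le1}\|\mathcal Eg\|_p<\infty
\qquad\text{for}\quad p\ge p_d=\frac{2(d+1)}{d-1}.$$

\begin{proposition}\label{p1}
Let $w=\alpha rt^{r-1}$. The following relations hold as $t\to\infty$.
\begin{enumerate}
\item[(a)] If $d=1$ and $2\le p\le\infty$, then
$\omega_p(t)\sim\sqrt2\,m_p\kappa_p\,w^{1/p-1/2}e^{-\alpha t^r}$.
\item[(b)] If $d\ge2$ and $p_d\le p\le\infty$, then
$$\omega_p(t)\sim(2\pi)^{-d/2}S_{d,p}\,t^{(d-1)/2-d/p}(2w)^{-1/2}e^{-\alpha t^r}.$$
\item[(c)] If $d\ge2$ and $2\le p\le p_d$, then
$\omega_p(t)\asymp V^{1/2-1/p}e^{-\alpha t^r}$, where $V=w^{-1}(t/w)^{(d-1)/2}$.
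\end{enumerate}
\end{proposition}

\begin{proof}
(a) The formula $\Phi^h(t+v)=\sqrt{\pi w}\,e^{-\alpha(t+v)^r}g(wv)$, $v>0$, is a bijection between $\HH(t)$ and the unit ball of $\LL_2(0,\infty)$, with $\|h\|_*=\|g\|_2$. Fourier inversion gives
$$h(wx)=\sqrt{2/w}\;e^{-\alpha t^r}\re\big(e^{-itwx}\mathcal F[a_tg](x)\big),$$
where $a_t(y)=\exp(-N[(1+y/(rN))^r-1])$ and $N=\alpha t^r$. As $t\to\infty$, $a_t(y)\to e^{-y}$ uniformly on bounded sets. For $N\ge1$, convexity or concavity of the $r$th power gives
$$-\log a_t(y)\ge\min\{y,(1+y/r)^r-1\}.$$
Hence $a_t\to e^{-y}$ in $\LL_2$ and in $\LL_\infty$. It follows that $\mathcal F[(a_t-e^{-y})g]\to0$ in $\LL_\infty$ and in $\LL_2$, and so in $\LL_p$, uniformly over $\|g\|_2\le1$. In the same way the derivative $-i\mathcal F[ye^{-y}g]$ of $\mathcal F[e^{-y}g]$ is bounded in $\LL_p$. Since $tw\to\infty$, Lemma \ref{mod} of the Appendix gives
$$\|h\|_p=\sqrt2\,w^{1/p-1/2}e^{-\alpha t^r}\big(m_p\|\mathcal F[e^{-y}g]\|_p+o(1)\big)$$
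uniformly in $g$. This proves (a).

(b) We shall use the elementary relation
\begin{equation}\label{int}
\int_t^\infty v^ae^{-cv^r}dv\sim(cr)^{-1}t^{a+1-r}e^{-ct^r},\qquad a\in\R.
\end{equation}
In polar coordinates, $h(x)=(2\pi)^{-d}\int_t^\infty v^{d-1}\mathcal E[\Phi^h(v\,\cdot)](vx)\,dv$. For $h\in\HH(t)$, the Minkowski and Cauchy--Schwarz inequalities yield
\begin{align*}
\|h\|_p&\le(2\pi)^{-d}S_{d,p}\int_t^\infty v^{d-1-d/p}\|\Phi^h(v\,\cdot)\|_{\LL_2(S^{d-1})}dv\\
&\le(2\pi)^{-d/2}S_{d,p}\Big(\int_t^\infty v^{d-1-2d/p}e^{-2\alpha v^r}dv\Big)^{1/2}.
\end{align*}
By (\ref{int}), this is the required upper bound.

For the lower bounds we may use complex $h$. Indeed, if $h=h_1+ih_2$ with $h_1,h_2$ real, then $\|h\|_*^2=\|h_1\|_*^2+\|h_2\|_*^2$, while $\|h\|_p^2\le\|h_1\|_p^2+\|h_2\|_p^2$ because $p\ge2$. Fix $g$ of norm one in $\LL_2(S^{d-1})$ and put
$$\Phi^h(v\theta)=g(\theta)v^{1-d}e^{-2\alpha v^r}I(v\ge t),\qquad
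\Gamma=\int_t^\infty e^{-2\alpha v^r}dv\sim\frac{e^{-2\alpha t^r}}{2w}.$$
Then $\|h\|_*^2\le(2\pi)^{-d}t^{1-d}\Gamma$. Since $\mathcal Eg$ is bounded and continuous, for every $x$
$$(2\pi)^d\,\Gamma^{-1}h(x/t)=\Gamma^{-1}\int_t^\infty e^{-2\alpha v^r}\mathcal Eg(vx/t)\,dv\to\mathcal Eg(x).$$
By Fatou's lemma, or directly if $p=\infty$,
$$\|h\|_p/\|h\|_*\ge(2\pi)^{-d/2}t^{(d-1)/2-d/p}\,\Gamma^{1/2}\big(\|\mathcal Eg\|_p+o(1)\big).$$
It remains to take the supremum over $g$.

(c) By (b), $\omega_{p_d}(t)\asymp V^{1/(d+1)}e^{-\alpha t^r}$. Since $1/2-1/p_d=1/(d+1)$, H\"older's inequality between the exponents $2$ and $p_d$ gives the upper bound. The lower bound is Knapp's classical example. Let $\Phi^h$ be the indicator of the box $[t,t+1/w]\times[0,\sqrt{t/w}]^{d-1}$, whose volume is $V$. On this box $t\le|u|\le t+C/w$, so that $\|h\|_*\le CV^{1/2}e^{\alpha t^r}$. By scaling, $\|h\|_p=cV^{1-1/p}$.
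\end{proof}

The errors of the two estimators have the same structure.

\begin{proposition}\label{p2}
Let (N1) hold, $f\in\A$ and $1\le t\le\bar T$. Let $g_n$ be either $\hat f_n$ with cut-off $t$, or $\tilde f_n$. Then $g_n-f=h+Z$, where $h\in\sqrt L\,\HH(t)$, the spectrum of $Z$ lies in $\{|u|\le\bar T\}$, and
\begin{equation}\label{Z}
\big(E_f\|Z\|_2^4\big)^{1/2}\le(\log n)^C\,n^{-1}e^{2\beta t^s}.
\end{equation}
\end{proposition}

\begin{proof}
By Minkowski's inequality, the left side of (\ref{Z}) is at most $\int(E_f|\Phi^Z(u)|^4)^{1/2}du$. For $\hat f_n$ take $\Phi^h=-\Phi^fI(|u|>t)$. Then (\ref{Z}) follows from (N1) and $E_f|\hat\Phi^Y(u)-\Phi^Y(u)|^4\le Cn^{-2}$.

For $\tilde f_n$ consider the symmetric random set
$$\mathcal B=\{u:\ |u|\le\bar T,\ |\hat\Phi^Y(u)-\Phi^Y(u)|>\lambda_n/2\}.$$
Hoeffding's inequality for the real and imaginary parts gives $P_f(u\in\mathcal B)\le4e^{-(\log n)^2/16}$. We claim that
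\begin{equation}\label{solid}
|\Phi^{\tilde f_n}(u)-\Phi^f(u)|\le\min\big\{|\Phi^f(u)|,\ 2\lambda_n/|\Phi^\e(u)|\big\},\qquad u\notin\mathcal B,\ |u|\le\bar T.
\end{equation}
If $|\hat\Phi^Y(u)|>\lambda_n$, then $|\hat\Phi^Y(u)-\Phi^Y(u)|\le\lambda_n/2\le|\Phi^Y(u)|$. Otherwise $\Phi^{\tilde f_n}(u)=0$ and $|\Phi^Y(u)|\le3\lambda_n/2$. In both cases (\ref{solid}) follows from $\Phi^Y=\Phi^f\Phi^\e$.

Put $\Phi^h=(\Phi^{\tilde f_n}-\Phi^f)I(|u|>t,\ u\notin\mathcal B)$. Then $|\Phi^h|\le|\Phi^f|$, so $h\in\sqrt L\,\HH(t)$. The remainder satisfies
$$|\Phi^Z(u)|\le2\big[\lambda_nI(|u|\le t)+I(u\in\mathcal B)\big]/|\Phi^\e(u)|.$$
The first term gives the right side of (\ref{Z}). The second contributes at most $(\log n)^Cn\,e^{-(\log n)^2/32}=o(1/n)$.
\end{proof}

\section{Choice of the cut-off and upper bounds for the risks}

Following Butucea and Tsybakov (2004), define $T_-<T<T_+$ by
\begin{equation}\label{Tpm}
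2\alpha T_\pm^r+2\beta T_\pm^s=\log n\pm(\log\log n)^2.
\end{equation}
From now on $\hat f_n$ has the cut-off $T_-$, so that for $d=1$ it is their estimator. We apply Proposition \ref{p2} with $t=T_-$. By Lemma \ref{cut} of the Appendix,
\begin{equation}\label{Zsmall}
\sup_{f\in\A}\big(E_f\|Z\|_2^4\big)^{1/4}=o(T^{-a}\rho)\qquad\text{for every }a>0.
\end{equation}
The normalizing sequences are
\begin{equation}\label{phi}
\vv_n(p)=\begin{cases}m_p(2\rho^2)^{1-1/p},&1\le p\le2,\\ \sqrt L\,\omega_p(T),&2\le p\le\infty.\end{cases}
\end{equation}
Both expressions equal $\rho$ when $p=2$.

For a real $g\in\LL_2$ and $M>0$ let $\Pi_Mg=\operatorname{sign}(g)(|g|-\eta)_+$, where $\eta\ge0$ is the smallest number for which this function has $\LL_1$ norm at most $M$. By Lemma \ref{proj}, $\Pi_M$ does not increase the $\LL_2$ distance to any real function of $\LL_1$ norm at most $M$. The adaptive estimator is
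$$\fa=\Pi_2\tilde f_n .$$
It does not depend on $\alpha$, $r$, $L$ or $p$. We shall often use H\"older's inequality in the form
\begin{equation}\label{hold}
\|g\|_p\le\|g\|_1^{2/p-1}\|g\|_2^{2-2/p},\qquad1\le p\le2.
\end{equation}

\begin{theorem}\label{t1}
Let $d\ge1$, $\alpha,L>0$, $0<r<s<\infty$, and let (N1) hold. If $2\le p\le\infty$ and $g_n$ is $\hat f_n$ or $\fa$, then
$$\limsup_{n\to\infty}R_n(\LL_p,g_n)\vv_n^{-2}(p)\le1 .$$
If $1<p<2$, then $R_n(\LL_p,\fa)=O(\vv_n^2(p))$.
\end{theorem}

\begin{proof}
Let $p\ge2$. Since the spectrum of $Z$ lies in $\{|u|\le\bar T\}$, we have $\|Z\|_\infty\le C\bar T^{d/2}\|Z\|_2$. Thus for $g_n=\hat f_n$ and for $g_n=\tilde f_n$,
$$\|g_n-f\|_p\le\sqrt L\,\omega_p(T_-)+T^C\|Z\|_2 .$$
The first term is equivalent to $\vv_n(p)$ by Lemma \ref{cut}. The second is negligible by (\ref{Zsmall}), because $\vv_n(p)\ge T^{-C}\rho$ by Proposition \ref{p1}. This proves the bound for $\hat f_n$ and $\tilde f_n$.

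Put $D=\|\tilde f_n-f\|_2$, so that $E_fD^4\le(1+o(1))\rho^4$ uniformly in $f$. Lemma \ref{proj} with $M=2$ and $g_0=f$ gives
$$\|\fa-f\|_2\le D,\qquad\|\fa-\tilde f_n\|_2\le D,\qquad\|\fa-\tilde f_n\|_\infty\le D^2 .$$
The first inequality settles the case $p=2$. For $p>2$ the other two give $\|\fa-\tilde f_n\|_p\le D^{2-2/p}$, and $E_fD^{4-4/p}=O(\rho^{4-4/p})=o(\vv_n^2(p))$. For $p<2$ we have $\|\fa-f\|_1\le3$, so (\ref{hold}) yields $\|\fa-f\|_p\le3D^{2-2/p}$.
\end{proof}

We now construct a sharp estimator for $d=1$ and $1<p<2$. Put
$$t=T_-,\qquad\Delta=t^{1-r/2},\qquad N=\lceil t\rceil,$$
and note that $\Delta/t\to0$. Let $k(x)=(1-\cos\Delta x)/(\pi\Delta x^2)$ be the Fej\'er density, for which $\Phi^k(u)=(1-|u|/\Delta)_+$. For real $g$ and complex $\psi$ define
$$D_jg=k*(e^{ijt\,\cdot}g),\qquad W\psi=2\re\big(e^{-it\,\cdot}\,(k*\psi)\big),\qquad Qg=g-WD_1g .$$
Thus $D_0g$ is a local mean of $g$, and $D_jg$ is its local complex amplitude at the frequency $jt$. The operator $Q$ removes the frequencies close to $\pm t$. Indeed,
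\begin{equation}\label{mult}
\Phi^{D_jg}(u)=\Phi^k(u)\Phi^g(u+jt),\qquad\Phi^{Qg}(u)=\big(1-\Phi^k(|u|-t)^2\big)\Phi^g(u).
\end{equation}
Define an estimated bound on the amplitude and a shrinkage factor by
$$A(x)=\frac N{2(N-1)}\big|(\Pi_1D_0\hat f_n)(x)\big|,\qquad
\tau(x)=\min\Big\{1,\ \frac{2(p-1)}p\Big(\frac{A(x)}{\rho^2}\Big)^{2-p}\Big\}.$$
The estimator is
\begin{equation}\label{star}
f^*_{n,p}=\Pi_3Q\hat f_n+W(\tau D_1\hat f_n).
\end{equation}
The form of $\tau$ comes from the following inequality.

\begin{lemma}\label{key}
Let $1<p<2$, $A\ge0$ and $\tau=\min\{1,2(p-1)A^{2-p}/p\}$. For all $z,b\in\mathbb C$ with $|z|\le A$,
$$|z-\tau b|^p\le(2-p)A+(p-1)|z-b|^2 .$$
\end{lemma}

\begin{proof}
The case $A=0$ is trivial. Otherwise define $\mu\in(0,A]$ by $\tau=2(p-1)\mu^{2-p}/p$. Either $\mu=A$ or $\tau=1$, so by convexity
$$|z-\tau b|^2\le(1-\tau)|z|^2+\tau|z-b|^2\le\mu^2+\tau(|z-b|^2-\mu^2).$$
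The concave function $y^{p/2}$ lies below its tangent at $y=\mu^2$, and $\frac p2\mu^{p-2}\tau=p-1$. Hence
$$|z-\tau b|^p\le\mu^p+(p-1)(|z-b|^2-\mu^2).$$
Finally, $\mu^p=\mu^{2-p}(\mu^2)^{p-1}\le(2-p)\mu+(p-1)\mu^2$ by the weighted arithmetic--geometric mean inequality, and $\mu\le A$.
\end{proof}

\begin{theorem}\label{t2}
Let $d=1$, $1<p<2$, $\alpha,L>0$, $0<r<s<\infty$, and let (N1) hold. Then
$$\limsup_{n\to\infty}R_n(\LL_p,f^*_{n,p})\vv_n^{-2}(p)\le1 .$$
\end{theorem}

\begin{proof}
Write $\hat f_n=f+h+Z$ as in Proposition \ref{p2}. Recall from Lemma \ref{cut} that $\sqrt Le^{-\alpha t^r}\sim\rho$. We denote by $\zeta$ nonnegative random variables of the form $C\|Z\|_2/\rho+o(1)$, where $o(1)$ is deterministic and uniform in $f$. By (\ref{Zsmall}), $\sup_fE_f\zeta^4\to0$. Put $\phi=D_1f$ and $b=D_1\hat f_n$, so that $f=Qf+W\phi$.

\smallskip
{\it 1. The part away from the cut-off.} By (\ref{mult}),
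$$\|Qh\|_2\le\sqrt L\,\sup_{v\ge0}\min(1,2v/\Delta)\,e^{-\alpha(t+v)^r}=o(\rho).$$
To see the last relation, let $v_0=t^{1-3r/4}$ and note that $v_0/\Delta\to0$, while $(t+v_0)^r-t^r\to\infty$. Since $\|Qf\|_1\le3$, the function $\Pi_3Q\hat f_n-Qf$ has $\LL_1$ norm at most $6$ and $\LL_2$ norm at most $\|Qh\|_2+\|Z\|_2\le\rho\zeta$. By (\ref{hold}),
\begin{equation}\label{s1}
\|\Pi_3Q\hat f_n-Qf\|_p\le6(\rho\zeta)^{2-2/p}.
\end{equation}

{\it 2. Positivity bounds the amplitude.} The Fej\'er polynomial
$$F_N(\theta)=1+2\sum_{j=1}^{N-1}(1-j/N)\cos j\theta$$
is nonnegative. Therefore, for all $x$ and $\theta$,
$$0\le\int k(x-y)f(y)F_N(ty+\theta)\,dy=D_0f(x)+2\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\re\big(e^{ij\theta}D_jf(x)\big).$$
Choosing $\theta$ so that $e^{i\theta}\phi(x)=-|\phi(x)|$, we obtain
\begin{equation}\label{amp}
|\phi|\le\frac N{2(N-1)}D_0f+\sum_{j=2}^{N-1}|D_jf| .
\end{equation}
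By (\ref{mult}), the last sum has $\LL_2$ norm at most $N\sqrt L\,e^{-\alpha(3t/2)^r}=o(\rho)$. Also, $D_0f$ is a probability density and $D_0h=0$, so that
$$\big\|\,|\Pi_1D_0\hat f_n|-D_0f\big\|_2\le\|D_0Z\|_2\le\|Z\|_2 .$$
Let $z(x)$ be the point of the disc $\{z\in\mathbb C:|z|\le A(x)\}$ nearest to $\phi(x)$. Then $|\phi-z|=(|\phi|-A)_+$. By (\ref{amp}) and the two bounds after it, $\|\phi-z\|_2\le\rho\zeta$. Moreover $\|\phi-z\|_1\le\|\phi\|_1\le1$. Hence
\begin{equation}\label{s2}
\|\phi-z\|_p\le(\rho\zeta)^{2-2/p}.
\end{equation}

{\it 3. Shrinkage.} The function $h$ is real and $D_1h$ involves only its positive frequencies. Thus $\|D_1h\|_2^2\le\|h\|_2^2/2\le(1+o(1))\rho^2/2$, and
$$\|z-b\|_2\le\|z-\phi\|_2+\|D_1h\|_2+\|Z\|_2\le2^{-1/2}\rho(1+\zeta).$$
We also have $\|A\|_1\le1/2+o(1)$. Apply Lemma \ref{key} to $A(x)/\rho^2$, $z(x)/\rho^2$ and $b(x)/\rho^2$, and integrate in $x$. This gives
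\begin{equation}\label{s3}
\begin{split}
\|z-\tau b\|_p^p&\le(2-p)\rho^{2p-2}\|A\|_1+(p-1)\rho^{2p-4}\|z-b\|_2^2\\
&\le\tfrac12\rho^{2p-2}(1+\zeta)^2 .
\end{split}
\end{equation}

{\it 4. Conclusion.} Since $\|k\|_1=1$ and $\|k'\|_1=C\Delta=o(t)$, Lemma \ref{mod} shows that $\|W\psi\|_p\le(2m_p+o(1))\|\psi\|_p$ for all $\psi\in\LL_p$. Now
$$f^*_{n,p}-f=(\Pi_3Q\hat f_n-Qf)+W(\tau b-z)+W(z-\phi).$$
By (\ref{s1}), (\ref{s2}) and (\ref{s3}),
$$\|f^*_{n,p}-f\|_p\le\vv_n(p)\big[(1+o(1))(1+\zeta)^{2/p}+C\zeta^{2-2/p}\big].$$
As $4/p<4$ and $\sup_fE_f\zeta^4\to0$, the second moment of the bracket tends to $1$ uniformly in $f$.
\end{proof}

\section{Minimax lower bounds, sharp optimality and failure of the kernel estimator}

For the lower bounds we need the high frequencies of $f^\e$ to be small in $\LL_1$.

\medskip
\noindent{\bf Assumption (N2).} {\it There are $B>0$ and $\gamma'\in\R$ such that, for each $t\ge1$, some $e_t\in\LL_1(\R^d)$ satisfies
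$$\Phi^{e_t}(u)=\Phi^\e(u)\ \text{ for }|u|\ge t,\qquad\|e_t\|_1\le Bt^{\gamma'}\exp(-\beta t^s).$$
Here $\beta$ and $s$ are the constants of (N1) and (\ref{T}).}
\medskip

This holds if $\Phi^\e$ and its derivatives up to the order $l=\lfloor d/2\rfloor+1$ are continuous and $O(|u|^Ce^{-\beta|u|^s})$ for large $|u|$. Indeed, fix a smooth function
\begin{equation}\label{xi}
\xi:\R\to[0,1],\qquad\xi=0\text{ on }(-\infty,-1],\qquad\xi=1\text{ on }[0,\infty),
\end{equation}
and for large $t$ put $\Phi^{e_t}(u)=\xi(|u|^s-t^s)\Phi^\e(u)$. The Cauchy--Schwarz inequality, Plancherel's formula and (\ref{int}) give
$$\|e_t\|_1\le C\sum_{|j|\le l}\|\partial^j\Phi^{e_t}\|_2\le t^Ce^{-\beta t^s}.$$
For bounded $t$ one can take $e_t=f^\e$.

The hypotheses of Butucea and Tsybakov (2004, Theorem 5) therefore imply (N1) and (N2). The converse is false, because (N2) is preserved by convolution with any probability law. For example, (N1) and (N2) hold for the nowhere differentiable characteristic function $\frac13e^{-u^2/2}(2+\sum_{j\ge1}2^{-j}\cos4^ju)$.

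\begin{theorem}\label{t3}
Let $d\ge1$, $\alpha,L>0$, $0<r<s<\infty$, and let (N2) hold. Then, for all $1\le p\le\infty$ and $x\in\R^d$,
$$\liminf_{n\to\infty}\inf_{g_n}R_n(\LL_p,g_n)\vv_n^{-2}(p)\ge1,\qquad
\liminf_{n\to\infty}\inf_{g_n}R_n(x,g_n)\vv_n^{-2}(\infty)\ge1,$$
where the infima are over all estimators.
\end{theorem}

The proof occupies Section 5. Since $\vv_n(1)=2/\pi$, no estimator is uniformly consistent in $\LL_1$. For continuous estimators $R_n(x,g_n)\le R_n(\LL_\infty,g_n)$, so Theorems \ref{t1}--\ref{t3} combine into our main result.

\begin{theorem}\label{t4}
Let $\alpha,L>0$, $0<r<s<\infty$, and let (N1) and (N2) hold.
\begin{enumerate}
\item[(i)] If $d=1$ and $1<p<2$, then
$$\inf_{g_n}R_n(\LL_p,g_n)\sim R_n(\LL_p,f^*_{n,p})\sim m_p^2(2\rho^2)^{2-2/p}.$$
\item[(ii)] If $d\ge1$ and $2\le p\le\infty$, then
$$\inf_{g_n}R_n(\LL_p,g_n)\sim R_n(\LL_p,\fa)\sim R_n(\LL_p,\hat f_n)\sim L\,\omega_p^2(T).$$
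The same holds for the risk at any point $x$, with $L\,\omega_\infty^2(T)$ on the right.
\item[(iii)] If $d\ge1$ and $1<p<2$, then
$$\inf_{g_n}R_n(\LL_p,g_n)\asymp R_n(\LL_p,\fa)\asymp\rho^{4-4/p}.$$
\end{enumerate}
In particular, for $d=1$ formula (\ref{main}) holds for every $1<p\le\infty$.
\end{theorem}

The two minimax risks found by Butucea and Tsybakov are the cases of $\LL_2$ loss and pointwise loss in (ii), with $d=1$ and $s\le2$. For $d\ge2$, Proposition \ref{p1} shows that there are three zones:
$$\inf_{g_n}R_n(\LL_p,g_n)\ \begin{cases}
\asymp\rho^{4-4/p},&1<p\le2,\\[3pt]
\asymp T^{(2d-r(d+1))(1/2-1/p)}\rho^2,&2\le p\le p_d,\\[3pt]
\sim\dfrac{S_{d,p}^2}{2\alpha r(2\pi)^d}\,T^{d-r-2d/p}\rho^2,&p_d\le p\le\infty.
\end{cases}$$
The constant $S_{d,\infty}^2$ is the area of the unit sphere. Foschi (2015) proved that $S_{3,4}=2\pi$, so the minimax risk in $\LL_4(\R^3)$ is equivalent to $T^{3/2-r}\rho^2/(4\pi\alpha r)$.

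Some questions are not settled by Theorem \ref{t4}. We have no closed form for $\kappa_p$ when $2<p<\infty$. For $d\ge2$ and $2<p<p_d$ the estimators are sharp minimax, but we evaluate only the order of $\omega_p(T)$. For $p<2$ the constant is found only when $d=1$, and adaptation is obtained only in the rate.

The kernel estimator is sharp minimax for every $p\ge2$. It cannot be used for any smaller $p$.

\begin{proposition}\label{p3}
Under the conditions of Theorem \ref{t4}, $R_n(\LL_p,\hat f_n)\ge n^{2/p-1+o(1)}\to\infty$ for every $1<p<2$.
\end{proposition}

\begin{proof}
We have $\hat f_n=n^{-1}\sum_iK_n(\cdot-Y_i)$, where $\Phi^{K_n}=I(|u|\le T_-)/\Phi^\e$. The function $K_n$ is continuous and vanishes at infinity. Fix $n$, $M>0$ and $f_0\in\A$, and let $f=\sigma^{-d}f_0(\cdot/\sigma)\in\A$ with $\sigma\to\infty$. Then $\|f\|_\infty\to0$, and $\min_{i\ne j}|Y_i-Y_j|\to\infty$ in probability. So the balls of radius $M$ centred at the $Y_i$ become disjoint, and on the $i$th ball $\hat f_n-f-n^{-1}K_n(\cdot-Y_i)$ tends to zero uniformly, in probability. Letting $\sigma\to\infty$ and then $M\to\infty$, and using the Hausdorff--Young inequality, we get
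$$R_n(\LL_p,\hat f_n)\ge n^{2/p-2}\|K_n\|_p^2\ge c\,n^{2/p-2}\|\Phi^{K_n}\|_{p'}^2 .$$
By (N2), $|\Phi^\e(u)|\le B|u|^{\gamma'}e^{-\beta|u|^s}=n^{-1/2+o(1)}$ for $T_--1\le|u|\le T_-$. Hence $\|\Phi^{K_n}\|_{p'}^2\ge n^{1+o(1)}$.
\end{proof}

\section{Proof of Theorem \ref{t3}}

\subsection{Plan of the proof}

We use two hypotheses for $p>2$ and Assouad's hypercube for $p\le2$; see Tsybakov (2009, Chapter 2) for these methods. Let $\TV$ denote the total variation distance. If $\ell_1,\ell_2$ are nonnegative statistics with $\ell_1+\ell_2\ge2v$ for a constant $v$, then integration against $\min(dP_{f_1},dP_{f_2})$ gives
\begin{equation}\label{lecam}
\tfrac12(E_{f_1}\ell_1+E_{f_2}\ell_2)\ge v\big(1-\TV(P_{f_1},P_{f_2})\big).
\end{equation}
As in Butucea and Tsybakov (2004), the hypotheses differ at frequencies of modulus about $T_+$ and higher. We build their common part from the noise itself, which removes the need for derivatives of $\Phi^\e$.

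Let $q$ be the density with $\Phi^q(u)=\prod_{i=1}^d(1-|u_i|)_+e^{-|u_i|}$. Each of its factors is the convolution of a Fej\'er density and a Cauchy density. The Fej\'er density is bounded by a multiple of the Cauchy density, and the latter changes by a bounded factor under bounded shifts. It follows that
\begin{equation}\label{q}
q(x)\asymp\prod_{i=1}^d(1+x_i^2)^{-1},\qquad q*f^\e\ge cq .
\end{equation}
Put $\nu_t=|e_t|/\|e_t\|_1$, or let $\nu_t$ be any density if $e_t=0$.

\begin{lemma}\label{mask}
Let $t\ge1$, and let $f$ and $f+H$ be densities with $\Phi^H=0$ on $\{|u|<t\}$. Suppose that, for a probability measure $\mu$ and numbers $M,\eta>0$,
$$|H|\le M\,q*\mu,\qquad f\ge\eta\,q*\mu*\nu_t .$$
Then $\TV^2(P_f,P_{f+H})\le CnM^2\eta^{-1}\|e_t\|_1^2$.
\end{lemma}

\begin{proof}
Comparing Fourier transforms, we see that $H*f^\e=H*e_t$. Hence $|H*f^\e|\le M\|e_t\|_1\,q*\mu*\nu_t$. By (\ref{q}), $f*f^\e\ge c\eta\,q*\mu*\nu_t$. The $\chi^2$ divergence for one observation is therefore
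$$\int\frac{(H*f^\e)^2}{f*f^\e}\le\frac{M^2\|e_t\|_1^2}{c\eta}.$$
It bounds the Kullback divergence, which is additive over the observations. Pinsker's inequality completes the proof.
\end{proof}

In the next two subsections $\delta\in(0,1/2)$ is fixed, and the constants may depend on it.

\subsection{Lower bound for $p>2$ and at a fixed point}

Let $t=(T_+^s-1)^{1/s}$. By Lemma \ref{cut}, $T_-\le t\le T_+$. With $\xi$ from (\ref{xi}), define a real even function $K$ by
$$\Phi^K(u)=\xi(|u|^s-T_+^s)\,e^{-2\alpha|u|^r}.$$
The function $\Phi^K$ and its derivatives up to the order $2d$ vanish for $|u|<t$, and are bounded by $C|u|^Ce^{-2\alpha|u|^r}$ elsewhere. Integration by parts, (\ref{int}) and (\ref{q}) give
\begin{equation}\label{K}
|K|\le T^C\rho^2q .
\end{equation}
The next lemma provides an almost extremal function for $\omega_p$ with a small integrable majorant.

\begin{lemma}\label{loc}
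Let $2<p\le\infty$. There are $h\in\HH(t)$ and a probability measure $\mu$ such that
$$\|h\|_p\ge(1-2\delta)\,\omega_p(T_+),\qquad|h|\le T^C\rho\;q*\mu .$$
If $p=\infty$, then for any given $x$ one can also require $h(x)\ge\omega_\infty(T_+)$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_p(T_+)$. By Proposition \ref{p1} and Lemma \ref{cut}, $\omega\ge T^{-C}\rho$.

Let first $p<\infty$. By duality there are $h_0\in\HH(T_+)$ and a real $F_0\in\LL_1\cap\LL_\infty$ with $\|F_0\|_{p'}\le1$ and $\int h_0F_0\ge(1-\delta)\omega$. For $\eta>0$ put $F=F_0I(|F_0|>\eta)$. Since $1<p'<2$,
$$\|F_0-F\|_2^2\le\eta^{2-p'},\qquad\|F\|_1\le\eta^{1-p'} .$$
We have $\|h_0\|_2\le e^{-\alpha T_+^r}\le T^C\omega$. Taking $\eta=T^{-a}$ with a sufficiently large fixed $a$, we obtain
$$\int h_0F\ge(1-2\delta)\omega,\qquad\|F\|_1\le T^C.$$
Define $\Lambda>0$, $h$ and $\mu$ by
$$\Lambda^2=(2\pi)^{-d}\int\Phi^K|\Phi^F|^2,\qquad h=\Lambda^{-1}K*F,\qquad\mu(dy)=\frac{|F(y)|\,dy}{\|F\|_1}.$$
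On the spectrum of $h_0$ we have $\Phi^K=e^{-2\alpha|u|^r}$. So Plancherel's formula and the Cauchy--Schwarz inequality give $\Lambda\ge\int h_0F\ge(1-2\delta)\omega$. Since $(\Phi^K)^2e^{2\alpha|u|^r}\le\Phi^K$, we have $h\in\HH(t)$. Next, $\|h\|_p\ge\int hF=\Lambda$. The bound on $|h|$ follows from (\ref{K}), $\|F\|_1\le T^C$ and $\Lambda\ge T^{-C}\rho$.

For $p=\infty$ take $\Lambda^2=K(0)$ and $h=\Lambda^{-1}K(\cdot-x)$, and let $\mu$ be the unit mass at $x$. Then $h(x)=\Lambda$, and by the Cauchy--Schwarz inequality
$$\omega^2\le(2\pi)^{-d}\int_{|u|\ge T_+}e^{-2\alpha|u|^r}du\le\Lambda^2 .$$
The other assertions follow as before.
\end{proof}

Let $q_\sigma=\sigma^{-d}q(\cdot/\sigma)$ with $\sigma\ge1$. Its spectrum is $[-1/\sigma,1/\sigma]^d$, so we can fix $\sigma$ such that $\|q_\sigma\|_*^2\le\delta L$. By (\ref{q}), $q_\sigma\ge cq$. With $h$ and $\mu$ from Lemma \ref{loc}, put
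$$f_0=\tfrac12\,q_\sigma*\mu+\tfrac12\,q_\sigma*\mu*\nu_t,\qquad H=\sqrt{(1-\delta)L}\;h,\qquad f_\pm=f_0\pm H .$$
Since $T^C\rho\to0$, we have $|H|\le\frac12q_\sigma*\mu$. Hence $f_\pm\ge c\,q*\mu*\nu_t$. Also $\int H=\Phi^H(0)=0$, so $f_+$ and $f_-$ are densities. The spectra of $f_0$ and $H$ are disjoint, and $|\Phi^{f_0}|\le|\Phi^{q_\sigma}|$. Therefore $\|f_\pm\|_*^2\le\delta L+(1-\delta)L$, that is, $f_\pm\in\A$. By Lemma \ref{mask}, (N2) and Lemma \ref{cut},
$$\TV^2(P_{f_-},P_{f_+})\le T^Cn\rho^2e^{-2\beta T_+^s}\to0 .$$
Every estimator satisfies $\|g_n-f_+\|_p^2+\|g_n-f_-\|_p^2\ge2\|H\|_p^2$. So (\ref{lecam}) gives
$$\inf_{g_n}R_n(\LL_p,g_n)\ge(1-\delta)(1-2\delta)^2L\,\omega_p^2(T_+)(1+o(1)).$$
The same argument with $|H(x)|$ in place of $\|H\|_\infty$ applies to the risk at $x$. By Lemma \ref{cut}, $\sqrt L\,\omega_p(T_+)\sim\vv_n(p)$. It remains to let $\delta\to0$.\qed

\subsection{Lower bound for $1\le p\le2$}

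Here the least favourable densities have a local mean close to $2\rho^2$ on a set of volume close to $1/(2\rho^2)$. They oscillate with nearly the largest amplitude that positivity allows.

Take a Schwartz probability density $\psi$ with compact spectrum, for example the normalized square of a real Schwartz function with compact spectrum. Let $G$ be the convolution of $\psi$ with the indicator of $[0,1]^d$. Then
$$G\ge0,\qquad\int G=1,\qquad\sum_{j\in\mathbb Z^d}G(\cdot-j)=1.$$
After rescaling $\psi$ we may assume that $\int_{[0,1]^d}G^p\ge1-\delta$. The function $G$ is a Schwartz function, with spectrum in some ball $\{|u|\le B_0\}$. Put
$$\ell=T^r,\qquad t=T_++B_0/\ell,\qquad J=\lceil(2\rho^2\ell^d)^{-1}\rceil,\qquad a=(J\ell^d)^{-1}.$$
Then $J\to\infty$, $a\le2\rho^2$ and $a\sim2\rho^2$. Let $j$ range over a set of $J$ points of $\mathbb Z^d$, and define
$$G_j(x)=G(x/\ell-j),\qquad h_j(x)=(1-\delta)\,aG_j(x)\cos(tx_1),$$
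$$f_0=(1-\delta)\,a\sum_jG_j+\frac\delta J\sum_j(q*\nu_{T_+})(\cdot-\ell j),\qquad
f_\theta=f_0+\sum_j\theta_jh_j,$$
where $\theta\in\{-1,1\}^J$.

\begin{lemma}\label{cube}
The following assertions hold.
\begin{enumerate}
\item For $n$ large enough, all the functions $f_\theta$ belong to $\A$.
\item $\TV(P_{f_\theta},P_{f_{\theta'}})\to0$ uniformly over the pairs $\theta,\theta'$ that differ in one coordinate.
\item With $I_j=\ell(j+[0,1)^d)$,
$$\sum_j\int_{I_j}|h_j|^p\ge(1-\delta)^{p+1}\vv_n^p(p)(1+o(1)).$$
\end{enumerate}
\end{lemma}

\begin{proof}
1. The spectrum of $h_j$ lies in $\{T_+\le|u|\le T_++2B_0/\ell\}$, so $\int h_j=0$. Since $|h_j|\le(1-\delta)aG_j$ and $\int f_0=1$, each $f_\theta$ is a density, and
\begin{equation}\label{below}
f_\theta\ge(\delta/J)\,(q*\nu_{T_+})(\cdot-\ell j)\qquad\text{for every }j.
\end{equation}
The spectrum of $f_0$ lies in $[-1,1]^d$. By (\ref{q}), $\sum_jq(\cdot-\ell j)\le C$. Thus
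$$\|f_0\|_*^2\le C\|f_0\|_2^2\le C\|f_0\|_\infty\le C(a+1/J)\to0 .$$
The function $\sum_j\theta_jG_j$ is bounded by $1$ and has $\LL_1$ norm at most $1/a$. Its products with $e^{itx_1}$ and $e^{-itx_1}$ have disjoint spectra. Hence
$$\Big\|\sum_j\theta_jh_j\Big\|_2^2=\frac{(1-\delta)^2a^2}2\Big\|\sum_j\theta_jG_j\Big\|_2^2\le(1-\delta)^2\rho^2 .$$
On the spectrum of $h_j$ we have $|u|^r=T^r+o(1)$, by Lemma \ref{cut} and because $T^{r-1}/\ell\to0$. Therefore $\|f_\theta\|_*^2\le(1-\delta)^2L+o(1)\le L$.

2. If $\theta$ and $\theta'$ differ only at $j$, then $f_{\theta'}-f_\theta=\pm2h_j$. Since $G$ is a Schwartz function, (\ref{q}) gives $|2h_j|\le Ca\ell^{2d}q(\cdot-\ell j)$. Apply Lemma \ref{mask} with the cut-off $T_+$ and with $\mu$ the unit mass at $\ell j$. By (\ref{below}), (N2) and Lemma \ref{cut},
$$\TV^2(P_{f_\theta},P_{f_{\theta'}})\le Cna^2\ell^{4d}J\|e_{T_+}\|_1^2
=Cna\ell^{3d}\|e_{T_+}\|_1^2\le T^Cn\rho^2e^{-2\beta T_+^s}\to0 .$$

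3. A change of variables gives
$$\int_{I_j}|h_j|^p=(1-\delta)^pa^p\ell^d\int_{[0,1]^d}G^p(y)\,|\cos(t\ell(y_1+j_1))|^pdy .$$
Since $t\ell\to\infty$ and $G^p$ is uniformly continuous, the last integral tends to $m_p^p\int_{[0,1]^d}G^p$ uniformly in $j$. Finally, $m_p^pJa^p\ell^d=m_p^pa^{p-1}\sim\vv_n^p(p)$.
\end{proof}

If $\theta$ and $\theta'$ differ only at $j$, then by convexity every estimator satisfies
$$\int_{I_j}|g_n-f_\theta|^p+\int_{I_j}|g_n-f_{\theta'}|^p\ge2\int_{I_j}|h_j|^p .$$
The cubes $I_j$ are disjoint. Applying (\ref{lecam}) to all such pairs and using Lemma \ref{cube}, we get
$$2^{-J}\sum_\theta E_{f_\theta}\|g_n-f_\theta\|_p^p\ge(1-\delta)^{p+1}\vv_n^p(p)(1+o(1)),$$
uniformly in $g_n$. Since $p\le2$, Jensen's inequality shows that $R_n(\LL_p,g_n)^{p/2}$ is at least the left side. Letting $\delta\to0$ completes the proof of Theorem \ref{t3}.\qed

\section{Appendix}

\begin{lemma}\label{mod}
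Let $1\le p\le\infty$, and let $\phi:\R\to\mathbb C$ be locally absolutely continuous with $\phi,\phi'\in\LL_p$. For every $t>0$,
$$\Big|\,\|\re(e^{-it\,\cdot}\phi)\|_p-m_p\|\phi\|_p\Big|\le\frac{4\pi}t\|\phi'\|_p .$$
\end{lemma}

\begin{proof}
Divide $\R$ into intervals of length $2\pi/t$. On each of them let $\phi_0$ equal the value of $\phi$ at the left endpoint. H\"older's inequality on each interval gives $\|\phi-\phi_0\|_p\le(2\pi/t)\|\phi'\|_p$. Each interval is a full period of $e^{-itx}$, so $\|\re(e^{-it\,\cdot}\phi_0)\|_p=m_p\|\phi_0\|_p$. The result follows from the triangle inequality and $m_p\le1$.
\end{proof}

\begin{lemma}\label{proj}
Let $g,g_0\in\LL_2$ be real, with $\|g_0\|_1\le M$, and let $\eta$ be the level in the definition of $\Pi_Mg$. Then $\|g-\Pi_Mg\|_\infty\le\eta$ and
$$\|g-g_0\|_2^2\ge\|g-\Pi_Mg\|_2^2+\|\Pi_Mg-g_0\|_2^2+2\eta(M-\|g_0\|_1).$$
\end{lemma}

\begin{proof}
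The function $v\mapsto\int(|g|-v)_+$ is finite, continuous and nonincreasing on $(0,\infty)$. Its limits at $0$ and $\infty$ are $\|g\|_1\in[0,\infty]$ and $0$. So $\eta$ is well defined, and either $\eta=0$ or $\|\Pi_Mg\|_1=M$. Clearly $|g-\Pi_Mg|\le\eta$ and $(g-\Pi_Mg)\Pi_Mg=\eta|\Pi_Mg|$. Hence
$$\int(g-\Pi_Mg)(\Pi_Mg-g_0)\ge\eta(M-\|g_0\|_1).$$
It remains to expand $\|(g-\Pi_Mg)+(\Pi_Mg-g_0)\|_2^2$.
\end{proof}

The first two parts of the next lemma are in substance Lemmas 8 and 9 of Butucea and Tsybakov (2004).

\begin{lemma}\label{cut}
Let $0<r<s<\infty$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] $T_\pm\sim T\sim\bar T$, \ $T_+^r-T_-^r\to0$ \ and \ $T_+^s-T_-^s\to\infty$;
\item[(ii)] for every $a\in\R$,
$$T^a\rho\to0,\qquad T^an^{-1}e^{2\beta T_-^s}=o(\rho^2),\qquad T^an\rho^2e^{-2\beta T_+^s}\to0;$$
\item[(iii)] $\omega_p(T_-)\sim\omega_p(T)\sim\omega_p(T_+)$ for $2\le p\le\infty$.
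\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_n=(\log\log n)^2$. The equivalences in (i) follow from (\ref{T}), (\ref{Tpm}) and $r<s$. Subtracting the two equations (\ref{Tpm}) gives
$$\alpha(T_+^r-T_-^r)+\beta(T_+^s-T_-^s)=b_n.$$
By concavity of $y^{r/s}$,
$$T_+^r-T_-^r\le(r/s)\,T_-^{r-s}(T_+^s-T_-^s)\le CT^{r-s}b_n\to0,$$
and (i) follows.

The first relation in (ii) is clear. The other two follow from (i), the identities $n^{-1}e^{2\beta T_\pm^s}=e^{-2\alpha T_\pm^r\pm b_n}$, and $T^ae^{-b_n}\to0$.

For (iii), write $h\in\HH(T_-)$ as $h_1+h_2$, where $\Phi^{h_1}=\Phi^hI(|u|\le2T_-)$. Let $\lambda=T_+/T_-$, so that $\lambda\to1$. The function $h_1(\lambda\,\cdot)$ has its spectrum in $\{|u|\ge T_+\}$, and
$$\|h_1(\lambda\,\cdot)\|_*\le\exp\big(\alpha2^r(T_+^r-T_-^r)\big)=1+o(1).$$
Since $\|h_1\|_p=\lambda^{d/p}\|h_1(\lambda\,\cdot)\|_p$ and $h_2\in\HH(2T_-)$, we get
$$\omega_p(T_-)\le(1+o(1))\,\omega_p(T_+)+\omega_p(2T_-).$$
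The last term is $o(\omega_p(T_-))$ by Proposition \ref{p1}. As $\omega_p$ is nonincreasing, (iii) follows.
\end{proof}

\end{document}
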